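# The Exact Corrector Step Range for General Mixed Quasi Variational Inequalities When the Predictor Step Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the predictor-corrector method of Noor and Memon, with predictor step $\beta$ and corrector step $\rho$, for general mixed quasi variational inequalities in a Hilbert space. We assume that the bifunction is skew-symmetric, $g$ is onto, the operator is $g$-partially relaxed strongly monotone with constant $\alpha=1/(4\mu)$, and the problem and its auxiliary problems are solvable. Suppose that $\beta\le\mu/10$, or that $\beta\le\mu/2$ and $\rho\ge\beta$. We prove that $g(u_n)$ converges weakly to the image of a solution for every such problem if and only if $(\rho-\beta)^2\le2\mu\rho$. The largest step, $\mu+\beta+\sqrt{\mu^2+2\mu\beta}$, exceeds the earlier bound $2\mu$. For $\beta\le\mu/2$ and $\beta\le\rho\le4\beta$, and also for $\rho=2\beta<2\mu$, the last-iterate residual is $o(n^{-1/2})$. No cyclic monotonicity is needed.

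*2020 Mathematics Subject Classification:* 49J40, 47H05, 90C33.

*Key words:* Variational inequalities, Auxiliary principle, Predictor-corrector method, Extragradient method, Sharp step size.

## 1. Introduction

Mixed quasi variational inequalities describe equilibrium problems in which a nonsmooth term depends on the unknown solution. The auxiliary principle replaces such a problem by a sequence of simpler ones. In this way Noor and Memon [9, Algorithm 3.1] obtained a predictor-corrector method with two steps $\beta$ and $\rho$. Their main result [9, Theorem 3.6] asserts convergence for $0<\rho<1/(2\alpha)=2\mu$, when $g$ is invertible, the operator is partially relaxed strongly monotone and the bifunction is skew-symmetric.

In resolvent form, this is Korpelevich's extragradient method [5] with two step sizes, applied to $0\in Ax+Bx$ with $B$ cocoercive. Skew-symmetry makes $A$ monotone, but the known analyses ask more of $A$. For monotone Lipschitz $B$, Gorbunov, Loizou and Gidel [4] treat $A=0$, and Cai, Oikonomou and Zheng [3] treat normal cones. Tran-Dinh and Nguyen-Trung [11] and Upadhyaya, Latafat and Giselsson [12] allow 3-cyclically monotone $A$, and [12, Example B.2] shows that the method can diverge without that hypothesis. The closest study of unequal steps is by Nguyen, Pauwels, Richard and Suter [8]. It concerns minimization, and its widest range in the convex case is $\beta\le\rho\le(\mu-\beta)(2-\beta^2/\mu^2)<2\mu$.

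In this paper $B$ is cocoercive and $A$ is an arbitrary maximal monotone operator. We show that the condition
$$(\rho-\beta)^2\le 2\mu\rho$$
is necessary for weak convergence on all such problems. We show that it is also sufficient, equality included, when $\beta\le\mu/10$, and when $\beta\le\mu/2$ and $\rho\ge\beta$. For example, at $\beta=\mu/2$ the largest corrector step is exactly $(3/2+\sqrt2)\mu$. The condition also bounds $\rho$ from below, so it corrects the theorem of [9] as well as extending it. In a smaller range, which contains the equal steps $\rho=\beta\le\mu/2$, we obtain a last-iterate rate. We do not determine the convergence region for all $\beta$; an example shows that our condition is no longer sufficient when $\beta$ is close to $\mu$.

The proof compares iterates at different times and then applies a continuation argument. These devices come from the stability theory of Zames and Falb [13] and Megretski and Rantzer [7], which Lessard, Recht and Packard [6] applied to optimization. Pairs of plane rotations were used as test problems in [10, 12], and our counterexamples adapt that idea.

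## 2. Preliminaries

Let $H$ be a real Hilbert space. Given $T,g:H\to H$ and $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$, we seek $u\in H$ such that
$$\langle Tu,g(v)-g(u)\rangle+\varphi(g(v),g(u))-\varphi(g(u),g(u))\ge0\quad\text{for all }v\in H.\tag{2.1}$$
In every inequality of this type, the subtracted value of $\varphi$ is required to be finite. Put
$$Ax=\{\xi:\ \varphi(v,x)\ge\varphi(x,x)+\langle\xi,v-x\rangle\text{ for all }v\in H\}$$
if $\varphi(x,x)<\infty$, and $Ax=\emptyset$ otherwise.

### 2.1. Special Cases

For $g=I$, (2.1) is the mixed quasi variational inequality. If also $\varphi(v,u)=\psi(v)$ with $\psi$ proper, convex and lower semicontinuous, then $A=\partial\psi$. Indicator functions then give the classical variational inequality and the complementarity problem. If $\varphi(v,u)=\langle Su,v\rangle$ with $S$ bounded and skew-adjoint, then $A=S$, which is not a subdifferential unless $S=0$.

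The next two notions are those used in [9].

**Definition 2.1.** $T$ is *$g$-partially relaxed strongly monotone* with constant $\alpha>0$ if
$$\langle Tu-Tv,g(z)-g(v)\rangle+\alpha\|g(u)-g(z)\|^2\ge0\quad\text{for all }u,v,z.\tag{2.2}$$
The bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v$.

**Definition 2.2.** Let $\mu=1/(4\alpha)$. Problem (2.1) is *$\mu$-admissible* if it has a solution, $g$ is onto, (2.2) holds, $\varphi$ is skew-symmetric, and $I+\gamma A$ is onto for some $\gamma>0$.

The last condition says that the auxiliary problems are solvable for all data. Skew-symmetry implies that $A$ is monotone. By Minty's theorem [1], $A$ is then maximal monotone, and every resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$ is nonexpansive and defined on $H$.

**Lemma 2.1.** *If $g$ is onto, then (2.2) holds if and only if $T=B\circ g$ with $B$ $\mu$-cocoercive, that is,*
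$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2\quad\text{for all }x,y.$$

*Proof.* The minimum of the left side of (2.2) over $g(z)\in H$ is $\langle Tu-Tv,g(u)-g(v)\rangle-\mu\|Tu-Tv\|^2$. If this is always nonnegative, then $Tu$ depends only on $g(u)$. Both implications follow. ∎

Thus $u$ solves an admissible problem exactly when $0\in(A+B)g(u)$. We use three standard facts from [1]:

- $I-\beta B$ is nonexpansive for $0<\beta\le2\mu$.
- $A+B$ is maximal monotone, so its graph is sequentially weak-strong closed.
- (Opial's lemma.) If $\|x_n-\bar x\|$ converges for each $\bar x$ in a nonempty set that contains all weak sequential cluster points of $(x_n)$, then $(x_n)$ converges weakly to a point of that set.

## 3. Main Results

We analyze Algorithm 3.1 of [9].

**Algorithm 3.1.** Given $u_0$ and $\beta,\rho>0$, find $w_n$ and then $u_{n+1}$ such that, for all $v\in H$,
$$\langle\beta Tu_n+g(w_n)-g(u_n),g(v)-g(w_n)\rangle+\beta\varphi(g(v),g(w_n))-\beta\varphi(g(w_n),g(w_n))\ge0,$$
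$$\langle\rho Tw_n+g(u_{n+1})-g(u_n),g(v)-g(u_{n+1})\rangle+\rho\varphi(g(v),g(u_{n+1}))-\rho\varphi(g(u_{n+1}),g(u_{n+1}))\ge0.$$

Algorithms 3.2–3.4 of [9] start the corrector from $w_n$ instead of $u_n$. That is a different iteration, made of two forward-backward steps, and we do not consider it.

For an admissible problem, $x_n=g(u_n)$ and $y_n=g(w_n)$ satisfy the case $\delta=0$ of the following scheme.

**Algorithm 3.2.** For $\delta\ge0$ and $A_\delta=A+\delta I$, compute
$$y_n=J_{\beta A_\delta}(x_n-\beta Bx_n),\qquad x_{n+1}=J_{\rho A_\delta}(x_n-\rho By_n).$$

Write $\sigma=\rho-\beta$. Our conditions on the steps are
$$\beta\le\mu/10,\qquad\text{or}\qquad\beta\le\mu/2\ \text{ and }\ \rho\ge\beta,\tag{3.1}$$
$$\sigma^2\le2\mu\rho.\tag{3.2}$$

We make two normalizations. First, given a zero $\bar x$ of $A+B$, replace $A$ and $B$ by $A(\cdot+\bar x)+B\bar x$ and $B(\cdot+\bar x)-B\bar x$. This only translates the iterates of Algorithm 3.1. We may therefore assume $0\in A0$ and $B0=0$, and we form $A_\delta$ after this change.

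Second, replacing $(A,B,\beta,\rho,\mu)$ by $(A/c,B/c,c\beta,c\rho,c\mu)$ with $c>0$ preserves these iterates and conditions (3.1), (3.2). Under those conditions we may thus assume one of the following.

- **Case I:** $\rho\ge5\beta$, $\sigma^2=2\rho$ and $\mu\ge\max\{1,2\beta\}$. Here we have taken $c=2\rho/\sigma^2$.
- **Case II:** $\mu=1$, $\beta\le1/10$, $\rho\le\beta/16$ and $\sigma^2\le2\rho$.
- **Case III:** $\mu=1$, and either $\beta\le1/2$ with $\beta\le\rho\le5\beta$, or $\beta\le1/10$ with $\beta/16\le\rho\le\beta$.

For an orbit of Algorithm 3.2, set
$$p_n=Bx_n,\quad q_n=By_n,\quad d_n=\frac{x_n-y_n}{\beta},\quad e_n=\frac{x_n-x_{n+1}}{\rho},$$
$$a_n=d_n-p_n\in A_\delta y_n,\qquad b_n=e_n-q_n\in A_\delta x_{n+1},$$
$$f_n=d_n-e_n,\quad r_n=p_n-q_n,\quad z_n=y_n-x_{n+1},\quad h_n=q_n-\tfrac12z_n.$$
Then $a_n-b_n=f_n-r_n$ and
$$z_n=\rho e_n-\beta d_n=\sigma e_n-\beta f_n=\sigma d_n-\rho f_n.\tag{3.3}$$
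Monotonicity and cocoercivity give
$$\langle f_n-r_n,z_n\rangle\ge0,\qquad\beta\langle r_n,d_n\rangle\ge\mu\|r_n\|^2.\tag{3.4}$$
Below, $C$ denotes constants that depend only on $\beta,\rho,\mu$.

**Lemma 3.3.** *If $\mu\ge1$, then*
$$\begin{aligned}\frac{\|x_n\|^2-\|x_{n+1}\|^2}{2\rho}-\delta\|x_{n+1}\|^2&\ge\frac\rho2\|e_n\|^2-\frac14\|z_n\|^2+\|h_n\|^2\\&\ge\frac{2\rho-\sigma^2}4\|e_n\|^2+\frac{\beta^2}4\|f_n\|^2+\|h_n\|^2+\frac\beta2\langle r_n,z_n\rangle.\end{aligned}\tag{3.5}$$

*Proof.* The first fraction equals $\frac\rho2\|e_n\|^2+\langle b_n,x_{n+1}\rangle+\langle q_n,y_n-z_n\rangle$. The first inequality follows from $\langle b_n,x_{n+1}\rangle\ge\delta\|x_{n+1}\|^2$ and $\langle q_n,y_n\rangle\ge\|q_n\|^2$. For the second, expand $\sigma^2\|e_n\|^2=\|z_n+\beta f_n\|^2$ and use (3.4). ∎

The last term of (3.5) can be negative. We control it through
$$D_n=\|f_n\|^2+\|r_n\|^2+\|e_{n+1}-e_n\|^2+\max\{0,-\langle r_n,z_n\rangle\}.$$

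**Lemma 3.4.** *In Cases I–III, every orbit of Algorithm 3.2 with $\sum\|x_n\|^2<\infty$ satisfies*
$$\sum_{n\ge0}D_n+\delta\sum_{n\ge1}\|x_n\|^2\le C\|x_0\|^2.\tag{3.6}$$

*Proof.* By (3.5), it suffices to bound $\sum D_n$. Put $x_n=y_n=0$ for $n<0$, and extend the other sequences by their defining formulas. Letters without subscripts denote the resulting elements of $\ell^2(\mathbb Z,H)$, with its norm and inner product. Let $U$ be the unitary shift $(Ux)_n=x_{n+1}$. Write $X\lesssim Y$ for $X\le Y+C\|x_0\|^2$.

Summing (3.5) and adding the terms with $n=-1$ gives
$$\tfrac{\beta^2}4\|f\|^2+\|h\|^2+\tfrac\beta2\langle r,z\rangle\lesssim0.\tag{3.7}$$
We also have, uniformly in $j\ge0$,
$$M_j:=\langle U^{j-1}b-a,\,U^jx-y\rangle\gtrsim0.\tag{3.8}$$
Indeed, all pairs $(y_n,a_n)$ and $(x_{n+1},b_n)$ lie in the graph of $A_\delta$, except possibly $(x_0,b_{-1})$, where $b_{-1}=-x_0/\rho$. So at most one summand of $M_j$ is negative. For $j\ge1$ it equals $-\|x_0\|^2/\rho$. For $j=0$ it is $\langle b_{-1}-a_0,x_0-y_0\rangle\ge-C\|x_0\|^2$, since $\|y_0\|,\|p_0\|\le\|x_0\|$.

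**Case I.** Put $K=\sigma/2$ and $k=K-1$. Then $\rho=2K^2$, $\beta=2kK$ and $0<k\le1/4$. With $s=z/\sigma$,
$$e=s+kf,\quad d=s+Kf,\quad q=h+Ks,\quad b=k(f-s)-h.$$
The operator $\Delta=U^{-1}-I$ satisfies
$$\langle\Delta\xi,\xi'\rangle+\langle\xi,\Delta\xi'\rangle=-\langle\Delta\xi,\Delta\xi'\rangle,\qquad\langle\Delta\xi,\xi'\rangle=-\langle U^{-1}\xi,\Delta\xi'\rangle.$$

Define
$$P_1=-\frac{M_0}\beta-\frac{M_1}\sigma=K\langle f-r,f\rangle-\langle\Delta b,d\rangle,\qquad P_2=\frac{\|\Delta q\|^2-\langle\Delta q,\Delta y\rangle}\rho.$$
Then $P_1\lesssim0$ by (3.8), and $P_2\le0$ by cocoercivity. Expanding, with $\Delta y=\rho e+2K\Delta s$, gives
$$P_1=K\langle f-r,f\rangle-\tfrac k2\|\Delta s\|^2+k(1+K)\langle\Delta s,f\rangle+k\langle\Delta f,\Delta s\rangle+\tfrac{kK}2\|\Delta f\|^2+\langle\Delta h,d\rangle,$$
$$P_2=\tfrac1\rho\|\Delta h\|^2+\tfrac k2\|\Delta s\|^2-kK\langle\Delta s,f\rangle-\langle\Delta h,e\rangle.$$
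Hence the inequality $KP_1+(1+K)P_2\lesssim0$ reads
$$K^2\langle f-r,f\rangle+\tfrac k2\|\Delta d\|^2+\langle U^{-1}h,\Delta d\rangle+(1+K)\Big(\langle\Delta h,f\rangle+\tfrac1\rho\|\Delta h\|^2\Big)\lesssim0.\tag{3.9}$$

By (3.3), (3.4) and $\mu\ge2\beta=4kK$, inequality (3.7) yields
$$k^2K^2\|f\|^2+\|h\|^2+4kK^2\|r\|^2-2kK^3\langle r,f\rangle\lesssim0.$$
Add $k/2$ times (3.9), complete the squares, and use $\frac34\|h\|^2\ge\frac3{16}\|\Delta h\|^2$. With
$$\lambda=\frac{k(2+k)}2,\qquad c_0=\frac{kK^2(7+24k-16k^2)}{64},$$
the result is
$$kK^2\big\|2r-(\tfrac k2+\tfrac58)f\big\|^2+\tfrac14\|k\Delta d+U^{-1}h\|^2+\Big[c_0\|f\|^2+\lambda\langle\Delta h,f\rangle+\big(\tfrac3{16}+\tfrac\lambda\rho\big)\|\Delta h\|^2\Big]\lesssim0.$$
The bracket is positive definite in $(f,\Delta h)$. Indeed,
$$4c_0\Big(\frac3{16}+\frac\lambda\rho\Big)-\lambda^2=\frac k{256}\big(21-86k+81k^2-120k^3-112k^4\big),$$
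and the polynomial in parentheses decreases on $[0,1/4]$ to the value $9/4$.

Thus $\|f\|,\|r\|\le C\|x_0\|$. By (3.3) and (3.4), $-\langle r_n,z_n\rangle\le\rho\|r_n\|\|f_n\|$. Now (3.7) bounds $\|h\|$, and the second square bounds $\|\Delta d\|$. Since $\Delta e=\Delta d-\Delta f$, we obtain $\sum D_n\le C\|x_0\|^2$.

**Case II.** Put $\tau=\beta-\rho\ge15\rho$, and define
$$E=\rho(\beta I-\tau U)^{-1}=\sum_{j\ge0}\pi_jU^j,\quad\pi_j=\frac\rho\beta\Big(\frac\tau\beta\Big)^j,\qquad\hat e=Ee,\qquad\zeta=d-\hat e.$$
Note that $\sum\pi_j=1$. From $\beta E=\rho I+\tau UE$ and (3.3) we get
$$x=UEx+\beta\hat e,\qquad y=UEx-\beta\zeta,\qquad z=-\tau U\hat e-\beta\zeta,\tag{3.10}$$
$$\tau(U-I)\hat e=\rho(f-\zeta),\qquad(I-E)z=\tau(UEf-\zeta).\tag{3.11}$$

Choose the integer $m$ for which $\varepsilon=m\rho-\beta\in(\tau/2-\rho,\tau/2]$. Then $m\rho\le3\beta/2$, and $\kappa=\tau/\varepsilon$ lies in $[2,7/3]$. Let $G=U^{-m}$ and $t=p-Gq$, and put
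$$F=\|f\|,\qquad\theta=\|t\|/\beta,\qquad\eta=2\|h\|/\beta,\qquad\omega=\|(I-G)z\|/\beta.$$
Since $\|(I-U^{-j})\hat e\|\le j\|(U-I)\hat e\|$, (3.10) and (3.11) give
$$\omega\le1.5F+3.5\|\zeta\|.\tag{3.12}$$

*Step 1: a bound for $\zeta$.* Let
$$\Lambda=I-E^*E=\tfrac12\sum_{i,j}\pi_i\pi_j(U^i-U^j)^*(U^i-U^j).$$
This operator is positive and commutes with $U$. Cocoercivity gives $\langle\Lambda q,y\rangle\ge\langle\Lambda q,q\rangle$. Using also $x=Ux+\rho e$, $\tau^2\le2\rho$ and (3.10), we find
$$\begin{aligned}\langle\Lambda b,Ux\rangle&=-\tfrac\rho2\langle\Lambda e,e\rangle-\langle\Lambda q,y-z\rangle\\&\le\tfrac14\big(\langle\Lambda z,z\rangle-\tau^2\langle\Lambda e,e\rangle\big)\\&=\tfrac14\big(\beta^2\|\zeta\|^2-\|\tau\Lambda e-\beta(UE)^*\zeta\|^2\big).\end{aligned}$$
Therefore
$$0\lesssim\sum_j\pi_jM_{j+1}=\langle Eb-a,UEx-y\rangle+\langle\Lambda b,Ux\rangle\le\beta\langle p-Eq-\zeta,\zeta\rangle+\tfrac{\beta^2}4\|\zeta\|^2.$$
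By (3.11),
$$p-Eq=t+(G-E)h-\tfrac12(I-G)z+\tfrac\tau2(UEf-\zeta).$$
Since $1+\tau/2-\beta/4\ge1$, it follows that
$$\|\zeta\|\le\beta(\theta+\eta+\omega/2+F/2)+C\|x_0\|.$$
With (3.12) and $\beta\le1/10$, this gives
$$\|\zeta\|\le\tfrac1{33}(5F+4\theta+4\eta)+C\|x_0\|.\tag{3.13}$$

*Step 2: a lower bound for $\langle r,z\rangle$.* Cocoercivity gives $\langle t,x-Gy\rangle\ge\|t\|^2$. By (3.10) and $(I-G)Ux=-\rho\sum_{j=0}^{m-1}U^{-j}e$, we have $x-Gy=z/\kappa+V$, where
$$V=\rho\sum_{j=0}^{m-1}(I-U^{-j})\hat e+\varepsilon(U-I)\hat e+\beta G\zeta+\frac\beta\kappa\zeta.$$
By (3.11),
$$\kappa\|V\|\le\Big(\frac{\rho^2m(m-1)}{2\varepsilon}+\rho\Big)\|f-\zeta\|+\beta(\kappa+1)\|\zeta\|.$$
The first coefficient equals $\frac12(\beta\kappa+2\beta+\varepsilon+\rho)$, which is at most $2.45\beta$. Hence
$$\langle t,z\rangle\ge2\|t\|^2-\beta\|t\|(2.45F+5.8\|\zeta\|).$$
Now $r=t-(I-G)h-\frac12(I-G)z$ and $\langle(I-G)z,z\rangle=\frac12\beta^2\omega^2$. Consequently
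$$\tfrac2{\beta^2}\langle r,z\rangle\ge4\theta^2-W,\qquad W:=\theta(4.9F+11.6\|\zeta\|)+\eta\omega+\tfrac12\omega^2.\tag{3.14}$$

*Step 3: conclusion.* From (3.7), (3.14) and $1/\beta\ge10$,
$$10F^2+4\theta^2+10\eta^2\lesssim W.\tag{3.15}$$
By (3.12) and (3.13), up to additive terms $C\|x_0\|$,
$$\omega\le2.04F+0.43(\theta+\eta),\qquad4.9F+11.6\|\zeta\|\le6.66F+1.41(\theta+\eta).$$
So, up to an additive term $C\|x_0\|(\|x_0\|+F+\theta+\eta)$,
$$\begin{aligned}W&\le2.1F^2+1.51\theta^2+0.53\eta^2+7.54F\theta+2.92F\eta+2.03\theta\eta\\&\le9.8F^2+3.81\theta^2+9.03\eta^2.\end{aligned}$$
In the last step the three mixed terms were bounded by $7.2F^2+2\theta^2$, $0.5F^2+4.5\eta^2$ and $0.3\theta^2+4\eta^2$, respectively.

Comparison with (3.15) gives $F,\theta,\eta\le C\|x_0\|$. The same bound follows for $\|\zeta\|$, $\omega$ and $\|r\|$. It follows for $\|(U-I)e\|$ from (3.11) and $\rho e=(\beta I-\tau U)\hat e$. Finally, by (3.3), (3.4) and (3.14),
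$$\sum_n\max\{0,-\langle r_n,z_n\rangle\}\le\tau\langle r,d\rangle+\rho\|r\|F\le-\langle r,z\rangle+2\rho\|r\|F\lesssim0.$$

**Case III.** Put $N=\beta/\rho$ and $v=\rho e_n$. Then (3.4) reads
$$\|z_n\|^2\le(1-N)\langle v,z_n\rangle-\beta\langle r_n,z_n\rangle,\qquad\|r_n\|^2\le\langle r_n,v-z_n\rangle.$$
We claim that $\|z_n\|\le c_1\|v\|$ for a constant $c_1$ with $c_1^2<2/\rho$.

Suppose first that $\beta\le1/2$ and $1/5\le N\le1$, so that $2/\rho\ge4N$. We have
$$-\langle r_n,z_n\rangle\le\langle r_n,v-2z_n\rangle-\|r_n\|^2\le\tfrac14\|v-2z_n\|^2,$$
and hence $\|z_n\|^2\le|1-2N|\,\|v\|\|z_n\|+\frac14\|v\|^2$. We can take $c_1=0.89$ if $N\le4/5$, and $c_1=1.25$ otherwise.

Suppose next that $\beta\le1/10$ and $1\le N\le16$. From $\|r_n\|\le\|v\|+\|z_n\|$ we get $(1-\beta)\|z_n\|\le N\|v\|$; compare [8, Lemma 7]. We can take $c_1=10N/9$, because $c_1^2<20N\le2/\rho$.

The claim and the first inequality of (3.5) give $\sum\|e_n\|^2\le C\|x_0\|^2$. Each of $z_n,d_n,f_n,r_n$ has norm at most $C\|e_n\|$, so (3.6) follows. ∎

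We now remove the summability hypothesis.

**Lemma 3.5.** *In Cases I–III, every orbit with $\delta=0$ satisfies $\sum D_n\le C\|x_0\|^2$.*

*Proof.* Let $S_\delta$ be the map $x_n\mapsto x_{n+1}$. It is $(1+\rho)$-Lipschitz, and
$$\|S_\delta x\|\le\frac{1+\rho}{1+\rho\delta}\|x\|.$$
If $v=J_{\gamma A_\delta}x$, then $v=J_{\gamma A_{\delta'}}(x+\gamma(\delta'-\delta)v)$ and $\|v\|\le\|x\|$. Hence
$$\|S_\delta x-S_{\delta'}x\|\le\rho(1+\rho+\beta)|\delta-\delta'|\,\|x\|.\tag{3.16}$$

Call $\delta$ *good* if all orbits of $S_\delta$ are square summable. The value $\delta=2$ is good. Fix $\delta_0\in(0,2)$ and an integer $n_0\ge16C/\delta_0$, with $C$ from (3.6). If $\delta\ge\delta_0$ is good, then (3.6) shows that for every $x$ there is $n\in[1,n_0]$ with $\|S_\delta^nx\|\le\|x\|/4$.

By (3.16) and the Lipschitz bound, there is $\epsilon>0$, independent of $\delta$ and $x$, such that $\|S_\delta^nx-S_{\delta'}^nx\|\le\|x\|/4$ whenever $n\le n_0$ and $|\delta-\delta'|\le\epsilon$. For such $\delta'$, every orbit of $S_{\delta'}$ halves its norm within $n_0$ steps, and grows by at most the factor $(1+\rho)^{n_0}$ meanwhile. It therefore decays geometrically, so $\delta'$ is good.

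After finitely many such moves we reach $\delta_0$. Thus (3.6) holds for all $\delta\in(0,2]$. By (3.16) and the resolvent identity above, each $D_n$ is continuous in $\delta$. Let $\delta\to0$ in each finite partial sum. ∎

**Theorem 3.6.** *Let $\beta,\rho,\mu>0$. Suppose that $\beta\le\mu/10$, or that $\beta\le\mu/2$ and $\rho\ge\beta$. The following are equivalent.*

(a) *For every $\mu$-admissible problem and every $u_0$, Algorithm 3.1 gives $g(u_n)\rightharpoonup g(\bar u)$ for some solution $\bar u$ of (2.1).*

(b) $(\rho-\beta)^2\le2\mu\rho$, *that is,*
$$\mu+\beta-\sqrt{\mu^2+2\mu\beta}\ \le\ \rho\ \le\ \mu+\beta+\sqrt{\mu^2+2\mu\beta}.$$

*Moreover, for any $\beta,\rho>0$ that violate* (b), *the iterates are unbounded for some $\mu$-admissible problem in $\mathbb R^2$.*

*Proof.* Assume (b) and normalize as above. By Lemma 3.5, $\sum D_n<\infty$. The numbers $D_n$ do not depend on which zero $\bar x$ of $A+B$ is moved to the origin. Hence (3.5) gives
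$$\|x_{n+1}-\bar x\|^2\le\|x_n-\bar x\|^2+\rho\beta D_n$$
for every such zero. So $\|x_n-\bar x\|$ converges, and $(x_n)$ is bounded.

Since $e_{n+1}-e_n\to0$, we have $x_n-x_{n+j}=\rho je_n+o(1)$ for each fixed $j$. Thus $\limsup\|e_n\|\le2\sup\|x_n\|/(\rho j)$ for all $j$, and $e_n\to0$. Also $f_n,r_n\to0$. Therefore $x_n-y_n\to0$ and
$$(A+B)y_n\ni d_n-r_n\to0.$$
Every weak sequential cluster point of $(x_n)$ is thus a zero of $A+B$. Opial's lemma and the surjectivity of $g$ give (a).

Now suppose that (b) fails, and scale so that $\mu=1$. Take $H=\mathbb C=\mathbb R^2$ and $g=I$. Let $A$ and $T=B$ be the multiplications by
$$A=i\epsilon\Big(1-\frac\sigma2\Big),\qquad B=\frac{i\epsilon\sigma}{2+i\epsilon\sigma},$$
and let $\varphi(v,u)=\langle Au,v\rangle$. Since $A$ is skew and $\operatorname{Re}B=|B|^2$, the problem is $1$-admissible, with solution $0$. One iteration multiplies $x_n$ by
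$$M=\frac{1-\rho B(1-\beta B)/(1+\beta A)}{1+\rho A}=\frac{1-i\epsilon\rho\sigma/2-\epsilon^2\rho(\sigma^2/4+\beta\sigma/2)+O(\epsilon^3)}{1+i\epsilon\rho(1-\sigma/2)}.$$
Hence $|M|^2=1+\frac12\rho\epsilon^2(\sigma^2-2\rho)+O(\epsilon^3)$, which exceeds $1$ for small $\epsilon>0$. ∎

Our last result concerns the computable residual
$$R_n=\frac{g(u_{n-1})-g(u_n)}\rho+Tu_n-Tw_{n-1}\in(A+B)g(u_n),\qquad n\ge1.$$
As in [3, 4], the rate comes from showing that the residual decreases.

**Theorem 3.7.** *Let (2.1) be $\mu$-admissible. Suppose that $\beta\le\mu/2$ and $\beta\le\rho\le4\beta$, or that $\rho=2\beta<2\mu$. Then $g(u_n)$ converges weakly to the image of a solution, $\|R_n\|$ is nonincreasing, and for every solution $\bar u$,*
$$\|R_n\|\le\frac{C\|g(u_0)-g(\bar u)\|}{\sqrt n},\qquad\|R_n\|=o(n^{-1/2}).$$

*Proof.* Normalize so that $\mu=1$ and $g(\bar u)=0$. Fix $n\ge1$, omit this index, and put $\xi=R_n-d_n$ and $s=q_n-p_{n+1}$. Then $R_n=e+\xi+f$ and $R_{n+1}=e-s$, so
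$$\tfrac12(\|R_n\|^2-\|R_{n+1}\|^2)=\langle\xi+f+s,e\rangle+\tfrac12\|\xi+f\|^2-\tfrac12\|s\|^2.$$
Monotonicity and cocoercivity at the pairs $(x_n,y_n)$, $(y_n,x_{n+1})$ and $(x_n,x_{n+1})$ give
$$\beta\langle\xi+r,e+f\rangle\ge\|r\|^2,\qquad\langle f-r+s,\sigma e-\beta f\rangle\ge\|s\|^2,\qquad\rho\langle\xi+f+s,e\rangle\ge\|r+s\|^2.$$
Add these with weights $m/\beta$, $\nu/\beta$ and $(1-m)/\rho$, where $m,\nu\in[0,1]$ and $\nu\sigma=m\beta$. Since $\frac12\|\xi+f\|^2-m\langle\xi,f\rangle\ge(m-\frac{m^2}2)\|f\|^2$, we obtain $\frac12(\|R_n\|^2-\|R_{n+1}\|^2)\ge Q$, where
$$Q=\big(\nu+m-\tfrac{m^2}2\big)\|f\|^2-(m+\nu)\langle r,f\rangle+\nu\langle s,f\rangle+\tfrac m\beta\|r\|^2+\big(\tfrac\nu\beta-\tfrac12\big)\|s\|^2+\tfrac{1-m}\rho\|r+s\|^2.$$
We choose $m$ and $\nu$ so that $Q$ is positive definite in $(f,r,s)$.

If $\rho=2\beta<2$, take $m=\nu=1$. Then
$$Q=\|f-r\|^2+\tfrac12\|f+s\|^2+(\beta^{-1}-1)(\|r\|^2+\|s\|^2).$$
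Let $Q_1$ denote this form at $\beta=1/2$.

If $\beta\le1/2$ and $\beta\le\rho\le2\beta$, take $\nu=1$ and $m=\sigma/\beta$. Using $m^2\le m$ and $\rho\le1$, we get
$$Q\ge mQ_1+(1-m)\big(\|r+s-\tfrac12f\|^2+\tfrac32\|s+\tfrac23f\|^2+\tfrac1{12}\|f\|^2\big).$$

If $\beta\le1/2$ and $2\beta\le\rho\le4\beta$, take $m=1$ and $\nu=\beta/\sigma\in[\frac13,1]$. Replacing $1/\beta$ by $2$ gives a lower bound for $Q$ that is affine in $\nu$. It equals $Q_1$ at $\nu=1$, and $2\|r-\frac13f\|^2+\frac16\|s+f\|^2+\frac49\|f\|^2$ at $\nu=\frac13$.

So $\|R_n\|$ is nonincreasing, and
$$\sum_{n\ge1}(\|f_n\|^2+\|r_n\|^2+\|s_n\|^2)\le C\|R_1\|^2\le C\|x_0\|^2.$$
In all three cases $0\le\sigma<\min\{2,\rho\}$. Thus $\sigma^2<2\rho$ and $\langle r_n,z_n\rangle\ge-\rho\|r_n\|\|f_n\|$. By (3.5), $\sum_{n\ge1}\|e_n\|^2\le C\|x_0\|^2$, and therefore $\sum\|R_n\|^2\le C\|x_0\|^2$. Both rates follow because $\|R_n\|$ is nonincreasing. Finally $\sum D_n<\infty$, so weak convergence follows as in Theorem 3.6. ∎

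**Remark 3.1.** If $H$ is finite dimensional and $g$ has a continuous inverse, the convergence in Theorems 3.6 and 3.7 gives $u_n\to\bar u$. In general, weak convergence cannot be replaced by strong convergence. For $T=0$, $g=I$ and $\varphi(v,u)=\psi(v)$, the method is the proximal point algorithm, which may converge only weakly [2].

**Remark 3.2.** For every $\beta>0$, condition (b) fails when $\rho$ is small enough. Hence the hypothesis $0<\rho<1/(2\alpha)$ of [9, Theorem 3.6] does not by itself ensure convergence of Algorithm 3.1. The condition $\beta<\mu$ is necessary as well: if $\beta\ge\mu$, then $A=0$ and $B=I/\beta$ give $x_{n+1}=x_n$ from every starting point. In particular, the range $\rho=2\beta<2\mu$ in Theorem 3.7 is exact.

**Remark 3.3.** Restriction (3.1) cannot be replaced by $\beta<\mu$. Take $\mu=\beta=\rho=1$ and, on $\mathbb C^2$,
$$B=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad A=\epsilon\begin{pmatrix}i&1\\-1&i\end{pmatrix}.$$
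Let $M$ be the iteration matrix and $\chi=1+2i\epsilon$. Then $\chi M$ has trace $2+2i\epsilon+\epsilon^2/\chi$ and determinant $\chi$. It therefore has the eigenvalue $1+i\epsilon+\epsilon^{3/2}(1-i)/\sqrt2+O(\epsilon^2)$. Since $|\chi|=1+O(\epsilon^2)$, the spectral radius of $M$ exceeds $1$ for small $\epsilon>0$. By continuity, the method also diverges for $\rho=\beta$ slightly below $\mu$, although (b) holds there. We do not claim that the constants $1/2$ and $1/10$ in (3.1) are optimal.
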